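# Sharp over-squashing bounds at every depth and range via curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing neural networks can be nearly insensitive to the features of distant nodes, a failure known as over-squashing. Topping et al. (2022) proved that an edge of curvature at most $-2+\delta$ forces an average two-layer Jacobian of order at most $\delta^{1/4}$, under two side conditions. We find the exact bound, $2^{-1/2}(\delta/(4+\delta))^{3/2}$, and remove one of the conditions. We then lift the restriction to two layers and two hops, for networks whose messages depend only on the sender. If the Ollivier curvature of $r$-step random walks is within $\delta$ of its minimum, the normalized sensitivity on a large set of nodes at distance $r+1$ is $O(\delta^{1+r/2})$ up to depth $3r$, and $O(\delta^{r/2})$ at every depth. Both exponents and the threshold $3r$ are optimal. Finally, any negative curvature proportional to $r$ forces exponential over-squashing, and we determine the optimal rate.

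## 1 Introduction

Graph neural networks usually compute by exchanging messages along edges (Gilmer et al., 2017). When a task involves distant nodes, many messages may have to share a few routes, and little of each one arrives. Alon & Yahav (2021) called this *over-squashing*.

Topping et al. (2022) measured over-squashing by the Jacobian of node representations and related it to geometry. Their main theorem bounds the two-layer Jacobian near an edge of very negative Balanced Forman curvature. Nguyen et al. (2023) obtained a two-layer statement for Ollivier curvature and linear networks, and Fesser & Weber (2023) treated augmented Forman curvatures. Tori et al. (2025) weakened one side condition of the original theorem, keeping its exponent $1/4$. They also found that, on eight of eleven benchmarks, no edge selected for rewiring met the original conditions.

The restriction to two hops has been singled out as a weakness of the curvature approach by Black et al. (2023) and Di Giovanni et al. (2023). They handle deeper networks through effective resistance, walk counts and commute times instead. It has remained unclear how much over-squashing negative curvature forces, how far the effect reaches, and whether more layers undo it.

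**Contributions and Outline.** We answer these questions with matching upper and lower bounds. Section 2 reduces sensitivity to random walks. Section 3 gives the exact form of the theorem of Topping et al., and a version with no side conditions that holds at every depth. Section 4 contains the main long-range results, which to our knowledge are the first sharp curvature bounds on sensitivity at arbitrary distance and depth. Table 1 collects the bounds.

| Hypothesis | Distance | Depth $L$ | Order of the bound | Result |
|---|---|---|---|---|
| $\mathrm{Ric}\le-2+\delta$, two side conditions | $2$ | $2$ | $\delta^{1/4}$ | Topping et al. |
| $\mathrm{Ric}\le-2+\delta$, one side condition | $2$ | $2$ | $\delta^{3/2}$ | Theorem 2 |
| $\mathrm{Ric}\le-2+\delta$ | $2$ | any | $\delta^{1/2}$ | Theorem 3 |
| $\kappa^{(r)}\le-2r+\delta$ | $r+1$ | $\le 3r$ | $\delta^{1+r/2}$ | Theorem 6 |
| $\kappa^{(r)}\le-2r+\delta$ | $r+1$ | any | $\delta^{r/2}$ | Theorem 6 |
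| $\kappa^{(r)}\le-2\sigma r$, $\lambda<\sigma$ | $\ge\lambda r-1$ | any | $e^{-r\lambda\operatorname{artanh}\lambda+O(\sqrt r)}$ | Theorem 8 |

*Table 1: Average sensitivity, after dividing out the Lipschitz constants of the layers.*

## 2 Analysis of multi-layer sensitivity

### 2.1 Preliminaries

Throughout, $G=(V,E)$ is a finite, simple, connected graph with adjacency matrix $A$, degrees $d_u$, degree matrix $D$ and distance $d_G$. The sphere and ball of radius $r$ around $u$ are $S_r(u)$ and $B_r(u)$, and $\mathrm{vol}(R)=\sum_{u\in R}d_u$. Put
$$\hat A=(D+I)^{-1/2}(A+I)(D+I)^{-1/2},\qquad \tilde P=(D+I)^{-1}(A+I).$$
We call the Markov chain $\tilde P$ the *lazy walk*. For all $n\ge0$,
$$(\hat A^n)_{ik}=\sqrt{\frac{d_i+1}{d_k+1}}\;\tilde P^n(i,k).\tag{1}$$

**Message passing neural networks (MPNNs).** We use the model of Topping et al., with features of any dimension:
$$h_u^{(\ell+1)}=\phi_\ell\Big(h_u^{(\ell)},\ \sum_v\hat A_{uv}\,\psi_\ell(h_u^{(\ell)},h_v^{(\ell)})\Big).$$
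In operator norm, we assume $\|\nabla\phi_\ell\|\le\alpha$ and $\|\nabla\psi_\ell\|\le\beta$. Let $\alpha_0\le\alpha$ bound the derivative of $\phi_\ell$ in its first argument, and set $\Lambda=\alpha_0+\alpha\beta$.

The MPNN is *sender-based* if $\psi_\ell$ depends only on its second argument. This is the type of model studied by Black et al. (2023), and it includes graph convolutional networks, for which $\alpha_0=0$. The *linear MPNN* has $\phi_\ell(h,m)=\alpha m$, $\psi_\ell(h,h')=\beta h'$ and $\alpha_0=0$.

### 2.2 From Jacobians to random walks

Fix a source node $i$ and a starting layer $\ell_0$. For $k\in V$ and nonempty $Q\subset V$, write
$$J_L(k)=\left\|\frac{\partial h_k^{(\ell_0+L)}}{\partial h_i^{(\ell_0)}}\right\|,\qquad J_L(Q)=\frac1{|Q|}\sum_{k\in Q}J_L(k).$$

**Lemma 1.**

*(a) For every MPNN, if $d_G(i,k)=L$ then $J_L(k)\le(\alpha\beta)^L(\hat A^L)_{ik}$.*

*(b) For a sender-based MPNN and any weights $\omega_k\ge0$,*
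$$\sum_k\omega_kJ_L(k)\le\Lambda^L\max_{0\le n\le L}\sum_k\omega_k(\hat A^n)_{ik}.$$

*(c) For the linear MPNN, $J_L(k)=\Lambda^L(\hat A^L)_{ik}$.*

Part (a) is Lemma 1 of Topping et al., and (b) is a variant of estimates of Black et al. and Di Giovanni et al. Some restriction on the messages is necessary at large depth (Remark 10).

## 3 Edge curvature and over-squashing

**Balanced Forman curvature.** Let $i\sim j$ with $d_i\le d_j$. Put
$$\sharp_\Delta=S_1(i)\cap S_1(j),\qquad N_i=S_1(i)\setminus B_1(j),\qquad N_j=S_1(j)\setminus B_1(i).$$
Consider the bipartite graph formed by the edges between $N_i$ and $N_j$. Let $\sharp_\square^i\subset N_i$ and $\sharp_\square^j\subset N_j$ be its non-isolated nodes, and let $\gamma_{\max}$ be its maximum degree (zero if it has no edges). Topping et al. set $\mathrm{Ric}(i,j)=0$ if $d_i=1$, and otherwise
$$\mathrm{Ric}(i,j)=-2+\frac{2+|\sharp_\Delta|}{d_i}+\frac{2+2|\sharp_\Delta|}{d_j}+\frac{|\sharp_\square^i|+|\sharp_\square^j|}{\gamma_{\max}\,d_j},\tag{2}$$
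with the last term omitted when $\gamma_{\max}=0$.

Their Theorem 4 assumes $\mathrm{Ric}(i,j)\le-2+\delta$, $\delta<d_j^{-1/2}$ and $\delta\gamma_{\max}<1$. It concludes that $Q_j=N_j\setminus\sharp_\square^j\subset S_2(i)$ has more than $1/\delta$ nodes and that $J_2(Q_j)<(\alpha\beta)^2\delta^{1/4}$. Tori et al. replace $\delta<d_j^{-1/2}$ by $\delta|\sharp_\Delta|\le1$. Our first theorem needs neither of these two conditions.

**Theorem 2.** *Let $i\sim j$ with $d_i\le d_j$. Suppose $0<\delta\le1$, $\mathrm{Ric}(i,j)\le-2+\delta$ and $\delta\gamma_{\max}\le1$. Then $|Q_j|\ge4/\delta-1$, and every MPNN satisfies*
$$J_2(Q_j)\le\frac{(\alpha\beta)^2}{\sqrt2}\left(\frac{\delta}{4+\delta}\right)^{3/2}.$$
*Whenever $4/\delta$ is an integer, both inequalities are equalities for the linear MPNN on the double star with $d_i=d_j=4/\delta$.*

In the double star, all nodes other than $i$ and $j$ are leaves. All nodes of $S_2(i)$ then have the same sensitivity, so no other choice of subset gives a better bound.

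**Removing the last side condition.** The next statement applies to every negatively curved edge.

**Theorem 3.** *Let $i\sim j$ with $d_i\le d_j$ and $\mathrm{Ric}(i,j)\le-2+\delta$, where $0<\delta<2$. Then $|N_j|\ge4/\delta-1$, and every sender-based MPNN satisfies*
$$J_L(N_j)\le\Lambda^L\sqrt{\frac{\delta}{8-2\delta}}\qquad\text{for all }L.$$
*For $L=2$ this holds for every MPNN, with $\alpha\beta$ in place of $\Lambda$.*

The proof is short and uses curvature only to bound $|N_j|$. Even so, its exponent is optimal once we either drop the condition on $\gamma_{\max}$ or add a third layer.

**Proposition 4.** *In each case below, there are examples with $d_i=d_j$ and $\mathrm{Ric}(i,j)=-2+\delta$, for arbitrarily small $\delta$, in which the linear MPNN has $J_L(Q)\ge c_L\Lambda^L\sqrt\delta$ for every $Q\subset S_2(i)$ with $|Q|>1/\delta$. Here $c_L>0$ depends only on $L$.*

*(a) $L=2$ and $\delta\gamma_{\max}<6$.*

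*(b) $L\ge3$, and the edge lies in no triangle and no 4-cycle.*

## 4 Multi-step curvature and long-range over-squashing

**Curvature at scale $r$.** Let $\mu_u^r$ be the law of the simple random walk from $u$ after $r$ steps, and let $W_1$ be the transportation distance for $d_G$. For $i\sim j$, put
$$\kappa^{(r)}(i,j)=1-W_1(\mu_i^r,\mu_j^r)\ \ge\ -2r.$$
This is the curvature of Ollivier (2009) for the $r$-step kernel; see also Bauer et al. (2012) and Gosztolai & Arnaudon (2021). For $r=1$ it is the curvature used by Nguyen et al.

**Can one-step curvature control long ranges?** One might hope to gain a power of $\delta$ at each hop when every edge is very negatively curved. This fails, which is why we pass to a larger scale.

**Proposition 5.** *For every $r\ge2$ and arbitrarily small $\delta$, there is a regular graph in which every edge has $\mathrm{Ric}\le-2+\delta$ and $\kappa^{(1)}\le-2+\delta$, every sphere $S_{r+1}(i)$ is nonempty, and*
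$$\lim_{L\to\infty}(\hat A^L)_{ik}\ge\frac{\delta^2}{50(r+1)}\qquad\text{for all }i,k.$$

**Curvature, range and depth.** In contrast, a bound on $\kappa^{(r)}$ at a single edge is enough. The following is our main result.

**Theorem 6.** *Let $r\ge1$ and $i\sim j$ with $d_i\le d_j$. Suppose $\kappa^{(r)}(i,j)\le-2r+\delta$, where $0<\delta\le1/4$. Then there is a set $Q\subset S_{r+1}(i)$ with $|Q|>1/\delta$ such that every sender-based MPNN satisfies*
$$J_L(Q)\le\begin{cases}6\,\Lambda^L\,\delta^{1+r/2}&\text{if }L\le3r,\\[2pt]4\,\Lambda^L\,\delta^{r/2}&\text{for all }L.\end{cases}$$
*For $L=r+1$ the first bound holds for every MPNN, with $\alpha\beta$ in place of $\Lambda$.*

There are no side conditions, and $Q$ depends on neither the network nor its depth. The same bounds hold for a weighted average over a set that carries at least half of $\mu_j^r$ (Remark 12), so the affected nodes are typical. Already for $r=1$, the theorem gives the exponent $3/2$ for Ollivier curvature and nonlinear networks, at depths two and three.

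The two regimes have a simple explanation. The walk from $j$ rarely steps back, so the volume grows by a factor of order $1/\delta$ at each level, and this dilutes the signal at any depth. Meanwhile the walk from $i$ usually takes $r$ steps away from $Q$, and then needs $2r+1$ further steps to reach it.

**Proposition 7.** *For every $r\ge1$ and arbitrarily small $\delta$, there is a graph satisfying the hypotheses of Theorem 6 on which the linear MPNN has, at every node $k\in S_{r+1}(i)$,*
$$J_L(k)\ge c_{r,L}\,\Lambda^L\cdot\begin{cases}\delta^{1+r/2}&\text{if }r<L\le3r,\\ \delta^{r/2}&\text{if }L>3r,\end{cases}$$
*where $c_{r,L}>0$ does not depend on $\delta$.*

For $L\le r$ the Jacobian vanishes on $S_{r+1}(i)$. Hence the optimal exponent is now determined for every range and every depth.

**Moderately negative curvature.** Exponential decay does not require the curvature to be near its minimum. For $0<\lambda<1$, let
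$$I(\lambda)=\lambda\operatorname{artanh}\lambda=\frac\lambda2\log\frac{1+\lambda}{1-\lambda}.$$

**Theorem 8.** *Let $0<\lambda<\sigma<1$, and let $i\sim j$ satisfy $d_i\le d_j$ and $\kappa^{(r)}(i,j)\le-2\sigma r$. Then there are $o\in\{i,j\}$ and a set $Q$ of nodes at distance at least $\lambda r$ from $o$, with $\mu_o^r(Q)\ge(\sigma-\lambda)/3$, such that every sender-based MPNN satisfies*
$$\frac1{\mu_o^r(Q)}\sum_{k\in Q}\mu_o^r(k)\,J_L(k)\le\Lambda^L\,e^{-I(\lambda)r+C\sqrt r}\qquad\text{for all }L.\tag{3}$$
*The constant $C$ depends only on $\lambda$ and $\sigma$.*

The function $I$ is known from the theory of random walks. Virág (2002) proved the sharp trade-off between speed and volume on general graphs, and Gouëzel et al. (2015) proved the corresponding entropy inequality on groups. The probabilistic step in our proof is a fixed-time form of this trade-off, which we prove directly. Our contribution here is the resulting curvature bound on sensitivity and its optimality.

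**Proposition 9.** *Let $\sigma,\eta\in(0,1)$ and $I'>I(\sigma)$. For all large $r$ there is a graph with an edge satisfying $d_i=d_j$ and $\kappa^{(r)}(i,j)\le-2\sigma r$, with the following property. For the linear MPNN and all large $L$, the left side of (3) exceeds $\Lambda^Le^{-I'r}$, for both choices of $o$ and every $Q$ with $\mu_o^r(Q)\ge\eta$.*

Thus every rate below $I(\sigma)$ is guaranteed uniformly in depth, and no rate above it is.

## 5 Conclusion

We determined how much over-squashing a negatively curved edge forces. At two layers the exponent is $3/2$, and the double star is exactly extremal. Curvature at scale $r$ extends the theory to distance $r+1$ and to every depth. In the worst-case bound, extra layers recover exactly one power of $\delta$, and only after depth $3r$.

**Limitations and future directions.** Our conditions are sufficient for over-squashing, but negative curvature is not necessary for it (Chen et al., 2026). The bounds contain the factor $\Lambda^L$, which the linear MPNN shows to be unavoidable. Only Theorem 2 comes with an optimal constant. Finally, $\kappa^{(r)}$ costs more to compute than one-step curvature, and we have not tested it as a guide for rewiring.

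## Appendix

The proofs follow the order of the main text.

(i) Appendix A proves Lemma 1 and explains the restriction on messages.

(ii) Appendix B proves Theorems 2 and 3 and Proposition 4.

(iii) Appendix C proves Theorems 6 and 8 and Propositions 5, 7 and 9.

We use two standard facts. The first is Kantorovich duality: $W_1(\mu,\nu)$ is the maximum of $\nu(f)-\mu(f)$ over 1-Lipschitz functions $f$. The second follows from (1) and the convergence of the lazy walk:
$$\lim_{L\to\infty}(\hat A^L)_{ik}=\frac{\sqrt{(d_i+1)(d_k+1)}}{\sum_v(d_v+1)}.\tag{4}$$

## A Proofs of results in Section 2

**Proof of Lemma 1.** For $u\ne v$, the block $\partial h_u^{(\ell+1)}/\partial h_v^{(\ell)}$ has norm at most $\alpha\beta\hat A_{uv}$. The chain rule writes the $L$-layer Jacobian as a sum of products of blocks, over walks of length $L$ from $i$ to $k$ that may pause. If $d_G(i,k)=L$, no such walk pauses. This gives (a).

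In the sender-based case, each diagonal block has norm at most $\alpha_0+\alpha\beta\hat A_{uu}$. Hence $J_L(k)\le((\alpha_0I+\alpha\beta\hat A)^L)_{ik}$, and the binomial theorem gives (b). In (c), each layer is multiplication by $\alpha\beta\hat A$. ∎

**Remark 10.** On the double star with $d_i=d_j=d$, take $\phi_\ell(h,m)=m$ and $\psi_\ell(h,h')=h+h'$. Each layer is the nonnegative matrix $\hat A+\mathrm{diag}(\hat A\mathbf 1)$, whose $(i,i)$ entry is at least $(d-1)/\sqrt{2(d+1)}$. The walk that pauses $L-2$ times at $i$ gives $J_L(k)\ge c_Ld^{(L-5)/2}$ on $S_2(i)$. So, for unrestricted messages and $L\ge5$, no bound tends to zero with $\delta=4/d$.

## B Proofs of results in Section 3

**Proof of Theorem 2.** The curvature is negative, so (2) applies. Write $t=|\sharp_\Delta|$, $\rho=d_j/d_i\ge1$ and
$$M=M(\rho)=u\rho+v,\qquad u=\frac{2+t}\delta,\qquad v=\frac{2+2t}\delta.$$

*The size of $Q_j$.* Multiplying (2) by $d_j$ and using $\delta\gamma_{\max}\le1$ gives $\delta M+\delta|\sharp_\square^j|\le\delta d_j$. Therefore
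$$d_j\ge M,\qquad d_i\ge M/\rho,\qquad |Q_j|=d_j-|\sharp_\square^j|-1-t\ge M-1-t.\tag{5}$$
Since $M\ge(4+3t)/\delta$, we get $|Q_j|\ge4/\delta-1$.

*Two-step walks.* A node of $Q_j$ has no neighbor in $N_i$. Thus
$$\sum_{k\in Q_j}(\hat A^2)_{ik}=\frac1{\sqrt{d_i+1}}\sum_{w\in\{j\}\cup\sharp_\Delta}\frac1{d_w+1}\sum_{k\in Q_j,\ k\sim w}\frac1{\sqrt{d_k+1}}.$$
The term $w=j$ of the outer sum is at most $|Q_j|/(\sqrt2(d_j+1))$. Suppose $w\in\sharp_\Delta$ has $m$ neighbors in $Q_j$. Then $d_w\ge m+2$, and each of these neighbors has degree at least two. Its term is therefore at most
$$\frac m{\sqrt3(m+3)}\le\frac{|Q_j|}{\sqrt3(|Q_j|+3)}.$$
Using (5), we obtain
$$\frac1{|Q_j|}\sum_{k\in Q_j}(\hat A^2)_{ik}\le\frac1{\sqrt{M/\rho+1}}\left(\frac1{\sqrt2(M+1)}+\frac t{\sqrt3(M+2-t)}\right).\tag{6}$$

*Equal degrees are extremal.* Take $a=1$, or $a=2-t$ when $t\ge1$. Then $a\le\rho$ and $M+a>0$. Since $v<2u$,
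$$\frac{d}{d\rho}\log\Big((M+a)\sqrt{M/\rho+1}\Big)=\frac u{M+a}-\frac v{2\rho(M+\rho)}>0.$$
So the right side of (6) is largest at $\rho=1$, where $M=(4+3t)/\delta$.

*Triangles do not help.* Put $y=4/\delta+1\le5/\delta$. At $\rho=1$ we have $M+1=y+3t/\delta\ge y(5+3t)/5$. For $t\ge1$ we also have
$$M+2-t\ge y+\frac{2t+1}\delta\ge\frac{y(6+2t)}5.$$
Hence (6) is at most $F(t)/(\sqrt2\,y^{3/2})$, where
$$F(t)=\left(\frac5{5+3t}\right)^{3/2}+\sqrt{\frac{250\,t^2}{3(6+2t)^2(5+3t)}}.$$
Direct evaluation gives $F(0)=1$, $F(1)<0.90$ and $F(2)<0.86$. For $t\ge3$, the inequality $(6+2t)^2\ge48t$ gives
$$F(t)\le(5/14)^{3/2}+\sqrt{250/432}<0.98.$$
Thus $F(t)\le1$ for every integer $t\ge0$, and Lemma 1(a) gives the bound.

*Equality.* The double star with $d_i=d_j=d=4/\delta$ has $\mathrm{Ric}(i,j)=-2+\delta$ and $|Q_j|=d-1$. For each $k\in Q_j=S_2(i)$, it has $(\hat A^2)_{ik}=2^{-1/2}(d+1)^{-3/2}$. ∎

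**Proof of Theorem 3.** With $t=|\sharp_\Delta|$, equation (2) gives $\delta d_j\ge4+3t$. Hence $|N_j|=d_j-1-t\ge4/\delta-1$. Since $\|\hat A\|=1$, for $n\ge1$ we have
$$\|\hat A^ne_i\|^2\le\|\hat Ae_i\|^2=\frac1{d_i+1}\sum_{w\in B_1(i)}\frac1{d_w+1}\le\frac12.$$
By Cauchy–Schwarz, the average of $(\hat A^n)_{ik}$ over $N_j$ is at most $(2|N_j|)^{-1/2}\le\sqrt{\delta/(8-2\delta)}$. For $n=0$ the average is zero. Now apply Lemma 1. ∎

**Proof of Proposition 4.** (a) Take the edge $i\sim j$ and $d\ge5$ internally disjoint paths $i,a_s,k_s,j$. Also join $a_1$ to every $k_s$. Then $\gamma_{\max}=d$, $\delta=6/(d+1)$ and $S_2(i)=\{k_1,\dots,k_d\}$. For $s\ge2$, the walk through $a_s$ gives $(\hat A^2)_{ik_s}\ge1/(6\sqrt{d+2})$. Every admissible $Q$ has at least two nodes, so its average is at least $1/(12\sqrt{d+2})$.

(b) Take the edge $i\sim j$ and $d$ internally disjoint paths $i,a_s,b_s,k_s,j$. Then $\delta=4/(d+1)$, and $S_2(i)$ consists of the $b_s$ and the $k_s$. For $L\ge3$, each such node $k$ can be reached by stepping to $a_s$ and then moving or pausing among nodes of degree two. Hence $(\hat A^L)_{ik}\ge3^{-(L-1)}/\sqrt{3(d+2)}$.

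In both cases Lemma 1(c) finishes the proof. ∎

## C Proofs of results in Section 4

**Proof of Proposition 5.** We use the classical Sidon property of the parabola. Over $\mathbb F_q$, with $q\ge5$ prime, the values $a+b$ and $a^2+b^2$ determine the multiset $\{a,b\}$.

Split $\mathbb F_q\setminus\{0\}$ into equal halves $C_0$ and $C_1$. On $\mathbb Z_{2r+2}\times\mathbb F_q^2$, join $(s,x)$ to $(s+1,x+(a,a^2))$ for each label $a\in C_{s\bmod2}$. Take a connected component. It is bipartite and $d$-regular, with $d=q-1$.

A closed walk of length four has two forward and two backward steps. By the Sidon property, the forward labels equal the backward labels as multisets. If the directions alternate, two consecutive opposite steps have the same label, so the walk backtracks. If they do not alternate, the same follows from $C_0\cap C_1=\emptyset$. So the girth is at least six.

Put $\delta=4/d$. Then $\mathrm{Ric}=-2+\delta$ on every edge. The function equal to $0,1,2,3$ on $N_i,\{i\},\{j\},N_j$ respectively is 1-Lipschitz on these nodes, and it gives $\kappa^{(1)}(i,j)\le-2+\delta$.

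The component meets all $2r+2$ layers, so every $S_{r+1}(i)$ is nonempty. It has at most $(2r+2)q^2\le50(r+1)/\delta^2$ nodes. Now apply (4). ∎

**Levels around a negatively curved edge.** Assume the hypotheses of Theorem 6. Choose an optimal function $f$ in Kantorovich duality. It can be taken integer-valued, because the functions $\lfloor f+u\rfloor$ are 1-Lipschitz and average to $f$ over $u\in[0,1)$. Normalize it so that $f(i)=0$.

Let $X$ and $Y$ be simple random walks from $j$ and $i$ respectively. The inequality $\mathbb Ef(X_r)-\mathbb Ef(Y_r)\ge2r+1-\delta$ can be written as
$$\big(1-f(j)\big)+\sum_{s=1}^r\mathbb E\big[1-f(X_s)+f(X_{s-1})\big]+\sum_{s=1}^r\mathbb E\big[1+f(Y_s)-f(Y_{s-1})\big]\le\delta.\tag{7}$$
Every bracketed quantity is a nonnegative integer. In particular, $f(j)=1$.

Put $V_{-1}=\{i\}$, and $V_s=\{x\in B_s(j):f(x)=s+1\}$ for $0\le s\le r$. The Lipschitz property gives three facts:

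- $V_s\subset S_{s+1}(i)$.
- Every node of $V_s$ has a neighbor in $V_{s-1}$.
- $X_s\in V_s$ exactly when $f$ increases at each of the first $s$ steps of $X$.

Write $\mu=\mu_j^r$.

**Lemma 11.** *We have $d_j\ge2/\delta$, $\mu(V_r)\ge1-\delta$, and $\mu(k)\le\delta/2$ for each $k\in V_r$. Moreover, every $R\subset V_r$ satisfies*
$$\mu(R)^r\le e\left(\frac\delta{2r}\right)^{r-1}\frac{\mathrm{vol}(R)}{d_j}.\tag{8}$$

*Proof.* The bound $\mu(V_r)\ge1-\delta$ follows from (7) by a union bound. For $x\in V_s$ put $g(x)=\mu_j^s(x)/d_x>0$. For $0\le s<r$ put
$$\varepsilon_s=\mathbb P(X_s\in V_s,\ X_{s+1}\in V_{s-1})=\sum_{y\in V_s}g(y)\,|S_1(y)\cap V_{s-1}|.$$
A decreasing step of $X$ contributes $2$ in (7), so $\sum_s\varepsilon_s\le\delta/2$. As $\varepsilon_0=1/d_j$, this gives $d_j\ge2/\delta$. For $k\in V_r$,
$$\mu(k)\le\sum_{y\in V_{r-1}}g(y)\le\varepsilon_{r-1}\le\delta/2.$$

On the event $\mathcal E=\{X_r\in R\}$, define
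$$Z_s=\frac{g(X_s)}{g(X_{s-1})}\quad(1\le s<r),\qquad Z_r=\frac1{d_j\,g(X_{r-1})}.$$
Their product is $1$, because $g(j)=1/d_j$. For an edge from $x\in V_{s-1}$ to $y\in V_s$, we have $\mathbb P(X_{s-1}=x,X_s=y)=g(x)$. Summing over such edges gives
$$\mathbb E[Z_s;\mathcal E]\le\varepsilon_s\quad(1\le s<r),\qquad\mathbb E[Z_r;\mathcal E]\le\mathrm{vol}(R)/d_j.$$
By Hölder's inequality,
$$\mu(R)^r=\Big(\mathbb E\Big[\prod_{s=1}^rZ_s^{1/r};\mathcal E\Big]\Big)^r\le\frac{\mathrm{vol}(R)}{d_j}\prod_{s=1}^{r-1}\varepsilon_s.$$
For $r=1$ the last product is empty. For $r\ge2$, the AM–GM inequality bounds it by $(\delta/(2r-2))^{r-1}\le e\,(\delta/(2r))^{r-1}$. ∎

**Proof of Theorem 6.**

*Choice of $Q$.* List $V_r$ as $k_1,k_2,\dots$ in order of nonincreasing degree. Let $m=\lfloor1/\delta\rfloor\ge4/(5\delta)$ and $R=\{k_a:a>m\}$. By Lemma 11, $\mu(R)\ge1-\delta-m\delta/2\ge1/4$. So (8) gives
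$$\mathrm{vol}(R)\ge\frac{d_j}{4e}\left(\frac r{2\delta}\right)^{r-1}.$$
Choose $b>m$ maximizing $b^2d_{k_b}$. Since $\sum_{a>m}a^{-2}\le1/m$, we have $b^2d_{k_b}\ge m\,\mathrm{vol}(R)$. Set $Q=\{k_1,\dots,k_b\}$, so that $|Q|>1/\delta$.

*All depths.* Every node of $Q$ has degree at least $d_{k_b}$. Also $d_i+1\le9d_j/8$, because $d_j\ge8$. By (1), for every $n\ge0$,
$$\frac1{|Q|}\sum_{k\in Q}(\hat A^n)_{ik}\le\sqrt{\frac{d_i+1}{m\,\mathrm{vol}(R)}}\ \tilde P^n(i,V_r)\le\sqrt{\frac{45e}8\Big(\frac2r\Big)^{r-1}\delta^r}\ \tilde P^n(i,V_r)\le4\delta^{r/2}\,\tilde P^n(i,V_r).\tag{9}$$
Since $\tilde P^n(i,V_r)\le1$, Lemma 1(b) gives the second bound.

*Depth at most $3r$.* Let $\mathcal D_s$ be the event that $f$ decreases at each of the first $s$ steps of $Y$. By (7), $\mathbb P(\mathcal D_r)\ge1-\delta$. On $\mathcal D_s$, the node $Y_s$ has a neighbor where $f$ is larger, namely $Y_{s-1}$, or $j$ if $s=0$. An increasing step of $Y$ contributes $2$ in (7), so
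$$\sum_{s=0}^{r-1}\mathbb E[1/d_{Y_s};\mathcal D_s]\le\delta/2.$$
The probability that the lazy walk from $i$ decreases $f$ at each of its first $r$ steps is therefore
$$\mathbb E\Big[\prod_{s=0}^{r-1}\frac{d_{Y_s}}{d_{Y_s}+1};\mathcal D_r\Big]\ge\mathbb P(\mathcal D_r)-\sum_{s=0}^{r-1}\mathbb E[1/d_{Y_s};\mathcal D_s]\ge1-\frac{3\delta}2.$$
Such a walk has $f\le r$ up to time $3r$, whereas $f=r+1$ on $V_r$. Hence
$$\tilde P^n(i,V_r)\le3\delta/2\qquad(n\le3r).\tag{10}$$
Combining (9), (10) and Lemma 1(b) gives the first bound. For $L=r+1\le3r$ and an arbitrary MPNN, use Lemma 1(a) instead. ∎

**Remark 12.** Let $Q'=\{k\in V_r:d_j\mu(k)^2\le2\delta^rd_k\}$ and $R'=V_r\setminus Q'$. Since $\mu(k)\le\delta/2$, we have $\mathrm{vol}(R')\le d_j\mu(R')\delta^{1-r}/4$. If $R'$ is nonempty, (8) gives $\mu(R')^{r-1}<(2r)^{1-r}$, which forces $r\ge2$ and $\mu(R')<1/(2r)$. In all cases $\mu(Q')\ge1/2$. By (1),
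$$\frac1{\mu(Q')}\sum_{k\in Q'}\mu(k)(\hat A^n)_{ik}\le3\delta^{r/2}\,\tilde P^n(i,V_r).$$
So the bounds of Theorem 6 also hold for the $\mu$-weighted average over $Q'$.

**Proof of Proposition 7.** Fix an integer $d\ge32r^2$. Starting from an edge $i\sim j$, build the graph as follows.

1. Add a node $w$ adjacent to $i$ and $j$.
2. Attach to $i$ a complete $d$-ary tree with levels $U_0=\{i\},\dots,U_r$.
3. Attach to $j$ a complete $d$-ary tree with levels $V_0=\{j\},\dots,V_{r-1}$. Join $V_{r-1}$ completely to a set $V_r$ of $d$ new nodes.
4. Add a node $z$ adjacent to all of $U_r$.
5. Join $z$ to each node of $V_r$ by $d^{r-1}$ paths of length $2r$, with all interior nodes new and distinct.

Then $d_i=d_j=d+2$, $d_z=2d^r$, and each node of $V_r$ has degree $2d^{r-1}$. The node $w$, the nodes of $U_r$ and the interior path nodes have degree two. Also $S_{r+1}(i)=V_r\cup\{z\}$.

*Curvature.* Let $f=-s$ on $U_s$, $f=s+1$ on $V_s$, $f(w)=0$ and $f(z)=1-r$. Along each added path, let $f$ increase by one at every step away from $z$. This function is 1-Lipschitz.

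A simple random walk from $i$ or $j$ moves to the next level at each of its first $r$ steps with probability at least $1-2r/d$. Otherwise its final value of $f$ is off by at most $2r$. Hence $\kappa^{(r)}(i,j)\le-2r+\delta$, with $\delta=8r^2/d\le1/4$.

*Lazy walk.* Each of the following moves has probability at least $1/3$: going to the next level, leaving $z$ along an added path, and any specified move or pause at a node of degree two. Each of the moves $i\to j$ and $i\to w$ has probability at least $1/(3d)$. We use three routes.

- Go to $U_r$, pause there as needed, and step to $z$. This gives $\tilde P^L(i,z)\ge3^{-L}$ for $L>r$.
- Reach $j$, either directly or by way of $w$ with pauses, and then go to $V_r$. This gives $\tilde P^L(i,V_r)\ge3^{-L}/d$ for $L>r$.
- Go to $U_r$, pause there as needed, step to $z$ and follow an added path. This gives $\tilde P^L(i,V_r)\ge3^{-L}$ for $L>3r$.

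By symmetry, $\tilde P^L(i,k)=\tilde P^L(i,V_r)/d$ for $k\in V_r$. So (1) yields
$$(\hat A^L)_{ik}\ge\frac{d^{-r/2}}{\sqrt3}\,\tilde P^L(i,V_r),\qquad(\hat A^L)_{iz}\ge\frac{d^{-r/2}}{\sqrt3}\,\tilde P^L(i,z).$$
Substitute $d=8r^2/\delta$ and apply Lemma 1(c). ∎

**Proof of Theorem 8.** The triangle inequality gives
$$1+2\sigma r\le W_1(\mu_i^r,\mu_j^r)\le\mu_i^r\big(d_G(i,\cdot)\big)+1+\mu_j^r\big(d_G(j,\cdot)\big).$$
So there is $o\in\{i,j\}$ such that the simple random walk $X$ from $o$ has $\mathbb Ef(X_r)\ge\sigma r$, where $f=d_G(o,\cdot)$. Put $\mu=\mu_o^r$ and $\eta=(\sigma-\lambda)/3$. Since $f(X_r)\le r$,
$$\mathbb P(f(X_r)\ge\lambda r)\ge3\eta.$$

Let $\theta=\log\frac{1+\lambda}{1-\lambda}$, so that $\cosh\theta=1+\lambda\sinh\theta$. Define
$$b(y)=\frac1{d_y}\sum_{x\sim y}\big(f(x)-f(y)\big),\qquad M(y)=\frac1{d_y}\sum_{x\sim y}e^{\theta(f(y)-f(x))}.$$
By convexity, $e^{-\theta u}\le\cosh\theta-u\sinh\theta$ for $u\in[-1,1]$. Hence
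$$M(y)\le1+(\lambda-b(y))\sinh\theta\le e^{(\lambda-b(y))\sinh\theta}.\tag{11}$$

*Forward estimate.* The variable $f(X_r)-\sum_{s=0}^{r-1}b(X_s)$ is a sum of $r$ martingale differences, each of variance at most one. We use Chebyshev's inequality and $|b|\le1$. With probability at least $1-\eta$,
$$\sum_{s=1}^rb(X_s)\ge f(X_r)-\sqrt{r/\eta}-2.\tag{12}$$

*Backward estimate.* For $x\sim y$ put $K(y,x)=e^{\theta(f(y)-f(x))}/(d_yM(y))$. This is a Markov kernel. Set
$$Z=\frac{d_o\,\mu(X_r)}{d_{X_r}}\cdot\frac{e^{\theta f(X_r)}}{\prod_{s=1}^rM(X_s)}.$$
A trajectory $o=x_0,\dots,x_r=k$ has probability $(d_k/d_o)\prod_{s=1}^rd_{x_s}^{-1}$. Its contribution to $\mathbb EZ$ is therefore $\mu(k)\prod_{s=1}^rK(x_s,x_{s-1})$. Thus
$$\mathbb EZ=\sum_k\mu(k)K^r(k,o)\le1,$$
and $Z\le1/\eta$ with probability at least $1-\eta$.

*Conclusion.* With probability at least $\eta$, the inequalities $f(X_r)\ge\lambda r$, (12) and $Z\le1/\eta$ all hold. In that case (11) gives
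$$\frac{d_o\,\mu(X_r)}{d_{X_r}}\le\tau:=\frac1\eta\exp\Big(-\theta\lambda r+\big(2+\sqrt{r/\eta}\big)\sinh\theta\Big).$$
So the set $Q=\{k\in B_r(o):f(k)\ge\lambda r,\ d_o\mu(k)\le\tau d_k\}$ has $\mu(Q)\ge\eta$. Using (1), $d_i+1\le2d_o$ and $\mu(k)\le\sqrt{\mu(k)}$, we obtain for every $n$
$$\sum_{k\in Q}\mu(k)(\hat A^n)_{ik}\le\sum_{k\in Q}\sqrt{\frac{2d_o\mu(k)}{d_k}}\ \tilde P^n(i,k)\le\sqrt{2\tau}.$$
Since $\theta\lambda/2=I(\lambda)$, we have $\sqrt{2\tau}/\eta\le e^{-I(\lambda)r+C\sqrt r}$ for some $C=C(\lambda,\sigma)$. Now apply Lemma 1(b). ∎

**Proof of Proposition 9.** Choose integers $p>q\ge2$ and a number $\sigma'$ with
$$\sigma<\sigma'<\frac{p-q}{p+q},\qquad\frac{\sigma'}2\log\frac pq<I'.$$
This is possible by taking $p/q$ just above $(1+\sigma)/(1-\sigma)$. For large $r$, choose $m\equiv r\pmod2$ with $|m-\sigma'r|\le1$.

*Construction.* Take disjoint layers $T_s=\{1,\dots,p\}^s\times\{1,\dots,q\}^{m-s}$ for $0\le s\le m$. Join $x\in T_{s-1}$ to $y\in T_s$ when they agree outside coordinate $s$. Each node of $T_{s-1}$ then has $p$ neighbors in $T_s$, and each node of $T_s$ has $q$ neighbors in $T_{s-1}$. Add a root adjacent to all of $T_0$, and a set $H$ of $r^2$ hubs joined completely to $T_m$. Let $G$ consist of two copies of this graph, with their roots $i$ and $j$ joined by an edge.

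*The walk ends at a hub.* The walk from either root uses the edge $i\sim j$ within $r$ steps with probability at most $rq^{-m}=o(1)$. We may therefore work in a single copy.

Outside $H$, the distance from the root increases with probability at least $p/(p+q)$ at each step. Compare with the biased walk on $\mathbb Z$, whose speed $(p-q)/(p+q)$ exceeds $\sigma'$. By the law of large numbers, the walk reaches $H$, at distance $m+2$, by time $r$ with probability $1-o(1)$.

The probability of a step from $T_m$ to $T_{m-1}$ by time $r$ is at most $rq/r^2=o(1)$. Without such a step, the walk alternates between $H$ and $T_m$ once it arrives. By parity it is in $H$ at time $r$. Thus $\mu_o^r$ gives mass $1-o(1)$ to the hubs on the side of $o$.

*Curvature and sensitivity.* Hubs in different copies are at distance $2m+5$. For large $r$, therefore,
$$W_1(\mu_i^r,\mu_j^r)\ge(1-o(1))(2m+5)\ge1+2\sigma r.$$
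Each hub $k$ has degree $p^m$, while $d_i=q^m+1$ and $\sum_v(d_v+1)\le C'r^2p^m$ for some $C'=C'(p,q)$. By (4), for large $r$,
$$\lim_{L\to\infty}(\hat A^L)_{ik}\ge\frac{(q/p)^{m/2}}{C'r^2}>2e^{-I'r}.$$
If $\mu_o^r(Q)\ge\eta$ and $r$ is large, hubs carry at least half of the mass of $Q$. Lemma 1(c) then gives the claim for all large $L$. ∎
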